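\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Mf}{M_{\mathrm f}}
\newcommand{\Ms}{M_{\mathrm s}}

\title{\LARGE \bf How Much Can Over-Relaxation Policies Accelerate ADMM?\\
A Tight Trade-off Between Variation and Speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adapting per-constraint relaxation parameters accelerates the Alternating Direction Method of Multipliers (ADMM) without matrix refactorizations, and it preserves convergence if the parameters have finite total variation. We determine the largest possible acceleration, up to constant factors, for a fixed penalty and any fixed relaxation range around the default value. Suppose that, from some start, default ADMM needs more than $T$ iterations to halve the distance to the solution set. We show that on every such convex problem with a saddle point and solvable subproblems, there is a start from which scalar policies need $\Omega(T)$ iterations, and per-constraint policies of logarithmic total variation $V$ need $\Omega(\Phi(T,V))$. The explicit function $\Phi$ equals $(1+V)e^{-V/2}\sqrt T$ up to $V=\log(T/\log^2T)$ and tends to $\log T$ as $V\to\infty$. For every large $T$ and every $V$, the second bound is attained by a two-variable quadratic program and a policy tailored to its matrices. Thus constant per-constraint parameters can give a quadratic speed-up, and a policy that is frozen after finitely many steps can give an exponential one. An exponential speed-up also occurs, with high probability, for a linear cost with square Gaussian equality constraints.
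\end{abstract}

\section{Introduction}

The Alternating Direction Method of Multipliers (ADMM) \cite{boyd} underlies solvers such as OSQP \cite{osqp}. In Model Predictive Control (MPC) and similar applications, these solvers are called many times with the same matrices and different vectors, so it pays to fit their parameters to the matrices at hand.

For the convex problem
\begin{equation}\label{eq:problem}
\min_{x,z}\ f(x)+g(z)\quad\text{s.t.}\quad Ax+Bz=c,
\end{equation}
ADMM with a diagonal \emph{penalty matrix} $R\succ0$ and diagonal \emph{relaxation matrices} $\Gamma_k$ reads
\begin{subequations}\label{eq:admm}
\begin{align}
x_{k+1}&\in\arg\min_x f(x)+\tfrac12\|Ax\!+\!Bz_k\!-\!c\!+\!R^{-1}\lambda_k\|_R^2,\label{eq:x}\\
\tilde x_{k+1}&=\Gamma_kAx_{k+1}+(I-\Gamma_k)(c-Bz_k),\\
z_{k+1}&\in\arg\min_z g(z)+\tfrac12\|\tilde x_{k+1}\!+\!Bz\!-\!c\!+\!R^{-1}\lambda_k\|_R^2,\label{eq:z}\\
\lambda_{k+1}&=\lambda_k+R(\tilde x_{k+1}+Bz_{k+1}-c).
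\end{align}
\end{subequations}

Lin, Goulart and Furieri \cite{lin} propose to choose $\Gamma_k$ by a learned policy, because changing $\Gamma_k$ requires no new factorization. They prove convergence when the changes are summable, and they enforce this by freezing $\Gamma_k$ after 500 iterations. With a fixed penalty and the range $[1.25,1.95]$, their policies save 15--18\% of the iterations needed by the default $\Gamma_k=1.6I$. In this setting their per-constraint policy never improves on their scalar policy by more than 0.4\%. Since $1-1.6/1.95\approx17.9\%$, one may suspect that relaxation only rescales time, so that a narrow range allows only a small constant gain. We show that a constant-factor limit does hold for scalar policies, but that the limit for per-constraint policies is exponential.

Earlier work on the speed of ADMM mostly concerns other degrees of freedom. Rates for constant parameters with scalar relaxation are given in \cite{nishihara,giselsson}. Anchoring and restarts give quadratic speed-ups, which are optimal among black-box or span-respecting methods \cite{park,applegate}. Those lower bounds do not cover \eqref{eq:admm} with a trained policy, which has seen the matrices and whose steps leave the span of the residuals. Zaupa and Johansson \cite{zaupa} obtain arbitrarily small local contraction factors for a class of strongly convex quadratic programs, by driving the per-constraint \emph{penalties} far apart. Online scaling of splitting methods is analysed under smoothness assumptions in \cite{zhang}. Matrix-valued relaxation appears before \cite{lin} in \cite{simoes}, where convergence is derived from variable-metric Fej\'er monotonicity \cite{combettes}. We know of no earlier result that identifies how much acceleration a given variation of $\Gamma_k$ can buy.

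\textbf{Contributions.} The penalty is fixed throughout. First, we prove a lower bound on the worst-case iteration count of every relaxation policy, in terms of its variation and of the count of default ADMM on the same convex problem. Second, we construct quadratic programs and policies that attain the bound, up to a constant factor, for every variation budget. Third, we show that for a linear cost with $n\times n$ Gaussian equality constraints, a policy typically reduces the count from at least $\lfloor n^2/\log^2n\rfloor$ to $O(\log n)$. All our policies satisfy the summable-change condition of \cite{lin}. They are constructed rather than trained, may act at every iteration, and use the problem matrices in exact arithmetic. They mark the limit of the policy class and are not proposed as replacements for a direct linear solver.

\section{Main Results}\label{sec:main}

We work in the setting of \cite{lin}, with a fixed penalty.

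\begin{assumption}\label{ass:problem}
The functions $f$ and $g$ are closed, proper and convex, the Lagrangian of \eqref{eq:problem} has a saddle point, and the subproblems \eqref{eq:x} and \eqref{eq:z} always have minimizers. Runs start from pairs with $-B^\top\lambda_0\in\partial g(z_0)$.
\end{assumption}

The last condition holds automatically after one iteration.

\begin{assumption}\label{ass:range}
Numbers $0<a<\alpha<b<2$ are fixed. Every $\Gamma_k$ is \emph{admissible}, that is, diagonal with entries in $[a,b]$. \emph{Default ADMM} uses $\Gamma_k=\alpha I$.
\end{assumption}

Put $\chi:=b/a$ and $\delta:=\min\{\alpha-a,b-\alpha\}$. All constants, including those hidden in $O(\cdot)$, $\lesssim$ and $\gtrsim$, depend only on $(a,\alpha,b)$. Unlabelled norms are Euclidean or spectral. Define
\[
v_k:=\sum_{j<k}\|\log\Gamma_{j+1}-\log\Gamma_j\|,
\]
and call $\sup_kv_k$ the \emph{variation} of the sequence. In the notation of \cite[Theorem~1]{lin} it equals $\sum_k\log(1+\theta_k^\Gamma)$ for the smallest valid $\theta_k^\Gamma$. The summable-change condition therefore says exactly that the variation is finite.

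The \emph{state} and the \emph{residual} of \eqref{eq:admm} are
\begin{align*}
y_k&:=R^{-1/2}\lambda_k+R^{1/2}(c-Bz_k),\\
r_k&:=R^{1/2}(c-Ax_{k+1}-Bz_k).
\end{align*}
Let $d(y)$ be the distance from $y$ to the set of states of saddle points. For an integer $T$, we call the problem \emph{$T$-hard} if some run $\{\bar y_k\}$ of default ADMM has $d(\bar y_T)>d(\bar y_0)/2$. With $L:=\log T$ and $V_T:=L-2\log L$, define
\begin{equation}\label{eq:Phi}
\Phi(T,V):=\begin{cases}
(1+V)\,e^{-V/2}\sqrt T,&0\le V\le V_T,\\[3pt]
L+\dfrac{L^2}{1+V-V_T},&V_T<V\le\infty.
\end{cases}
\end{equation}
Both branches are of order $L^2$ at $V=V_T$. In the theorems, $c_0$, $C_0$ and $T_0$ are suitable positive constants.

\begin{theorem}\label{thm:lower}
Under Assumptions~\ref{ass:problem} and \ref{ass:range}, let \eqref{eq:problem} be $T$-hard with $T\ge T_0$. Then default ADMM visits a state $y_0$ with the following property. If an admissible sequence of variation at most $V\in[0,\infty]$, started at $y_0$, gives $d(y_N)\le d(y_0)/2$, then
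\begin{enumerate}
\item $N\ge c_0\,\Phi(T,V)$;
\item $N\ge c_0\,T$ if every $\Gamma_k$ is a multiple of $I$.
\end{enumerate}
\end{theorem}

The sequence may be chosen with full knowledge of the problem and its solution, so the bound applies to every architecture and training method.

For the converse we use the quadratic programs
\begin{equation}\label{eq:qp}
\min_{u\in\mathbb R^n}\ \tfrac12u^\top Pu+q^\top u\quad\text{s.t.}\quad Ku=p,
\end{equation}
with $P\succeq0$ and $K$ invertible, split as in OSQP. That is, $x=(u,w)$, the function $f$ is the cost plus the indicator of $\{w=Ku-p\}$, $g$ is the indicator of $\mathbb R^n\times\{0\}$, and $A=-B=R=I$, $c=0$. The matrix $\Gamma_k$ acts on all $2n$ rows of $x=z$. A \emph{policy} is a rule that selects an admissible $\Gamma_k$ from $r_0,\dots,r_k$, which are available after \eqref{eq:x}. As in MPC, the rule may depend on $(P,K)$ but not on $(q,p)$.

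\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass:range}, let $T\ge T_0$ and $V\in[0,\infty]$. There are matrices $P,K\in\mathbb R^{2\times2}$ and a policy such that, for all $(q,p)$, problem \eqref{eq:qp} is $T$-hard and, from every initial state,
\begin{enumerate}
\item the sequence $\{\Gamma_k\}$ has variation at most $V$ and is constant after $C_0\Phi(T,V)$ iterations;
\item $d(y_k)\le C_0\,e^{-c_0k/\Phi(T,V)}\,d(y_0)$ for all $k$.
\end{enumerate}
\end{theorem}

Hence, among $T$-hard problems, the smallest worst-case halving time achievable with variation $V$ is of order $\Phi(T,V)$. This order is $\sqrt T$ for $V=0$, and it remains $\sqrt T$ if $\Gamma_k$ is frozen after a fixed number of iterations. It is polylogarithmic exactly when $V\ge\log T-O(\log\log T)$. It reaches its minimum $\log T$ once $V\ge2\log T$.

The rest of this section proves Theorem~\ref{thm:lower}. Section~\ref{sec:A} collects one-step estimates, Section~\ref{sec:B} bounds the growth of the residual, and Section~\ref{sec:C} bounds the distance that the state can travel. Section~\ref{sec:D} completes the argument. Theorem~\ref{thm:upper} is proved in Section~\ref{sec:policy}.

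\subsection{One-step estimates}\label{sec:A}

Under Assumption~\ref{ass:problem}, iteration \eqref{eq:admm} is relaxed Douglas--Rachford splitting on the dual problem; see \cite{eckstein} and \cite[Sections~II-A, II-B]{lin}. In our scaling this means that
\begin{equation}\label{eq:km}
y_{k+1}=\Psi_k(y_k):=y_k-\Gamma_kF(y_k),\qquad r_k=F(y_k),
\end{equation}
where $F$ does not depend on $k$, vanishes at the states of saddle points, and is firmly nonexpansive:
\begin{equation}\label{eq:fne}
\langle y-y',F(y)-F(y')\rangle\ge\|F(y)-F(y')\|^2.
\end{equation}
Admissibility gives $0\le v_{k+1}-v_k\le\log\chi$, and
\begin{equation}\label{eq:drift}
\|\cdot\|_{\Gamma_{k+1}^{\pm1}}\le e^{(v_{k+1}-v_k)/2}\,\|\cdot\|_{\Gamma_k^{\pm1}}.
\end{equation}
The first estimate below is the averagedness used in \cite{simoes,lin}. The second is a matrix form of residual monotonicity \cite{he}.

\begin{lemma}\label{lem:step}
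For all $y,y'$, with $\Delta:=F(y)-F(y')$,
\begin{align}
\|\Psi_k(y)-\Psi_k(y')\|^2_{\Gamma_k^{-1}}&\le\|y-y'\|^2_{\Gamma_k^{-1}}-(2-b)\|\Delta\|^2.\label{eq:nonexp}
\end{align}
Moreover,
\begin{equation}\label{eq:resmono}
\|r_{k+1}\|_{\Gamma_k}^2\le\|r_k\|^2_{\Gamma_k}-(2-b)\|r_{k+1}-r_k\|^2.
\end{equation}
\end{lemma}

\begin{proof}
The left side of \eqref{eq:nonexp} equals $\|y-y'\|^2_{\Gamma_k^{-1}}-2\langle y-y',\Delta\rangle+\|\Delta\|^2_{\Gamma_k}$, so \eqref{eq:nonexp} follows from \eqref{eq:fne}. For \eqref{eq:resmono}, take $y=y_k$ and $y'=y_{k+1}$. Then $y-y'=\Gamma_kr_k$ and $\Psi_k(y)-\Psi_k(y')=\Gamma_kr_{k+1}$.
\end{proof}

\subsection{Growth of the residual}\label{sec:B}

A policy can take long steps only after it has made the residual large. This costs variation, and it costs more when done quickly. Fix a horizon $N\ge1$ and set $\beta:=(2-b)/b$,
\[
\gamma:=\min\Bigl\{\frac\beta{32},\frac1{8\log\chi}\Bigr\},\qquad h(t):=\frac t2-\frac{\gamma t^2}N .
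\]
On $[0,N\log\chi]$, which contains $v_0,\dots,v_{N-1}$, we have $1/4\le h'\le1/2$.

\begin{lemma}\label{lem:growth}
For $k<N$, $\ \|r_k\|\le\sqrt\chi\,e^{h(v_k)}\|r_0\|$.
\end{lemma}

\begin{proof}
We may assume $r_k\ne0$, and then $r_j\neq0$ for all $j\le k$. Put $\varrho:=\log(\|r_k\|/\|r_0\|)$. If $\varrho\le v_k/4$, then $\varrho\le h(v_k)$ and we are done. Suppose $\varrho>v_k/4$, and let $t_j:=\|r_{j+1}-r_j\|/\|r_j\|$. By \eqref{eq:drift} and \eqref{eq:resmono},
\[
\|r_{j+1}\|^2_{\Gamma_{j+1}}\le e^{v_{j+1}-v_j}(1-\beta t_j^2)\|r_j\|^2_{\Gamma_j}.
\]
Multiplying over $j<k$ gives
\[
2\varrho\le\log\chi+v_k-\beta\sum_{j<k}t_j^2 .
\]
Also $\varrho\le\sum_{j<k}\log(1+t_j)\le\sum_{j<k}t_j$. By Cauchy--Schwarz, $\sum_{j<k}t_j^2\ge\varrho^2/N\ge v_k^2/(16N)$. Hence $\varrho\le\frac12\log\chi+h(v_k)$.
\end{proof}

\subsection{Displacement of the state}\label{sec:C}

Summing Lemma~\ref{lem:growth} over $k$ does not give a tight bound. We gain a further factor $1+v$ by comparing the late iterates with a well-chosen intermediate one.

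\begin{lemma}\label{lem:disp}
With $v:=v_{N-1}$,
\[
\|y_N-y_0\|\le17b\chi\,\frac{N}{1+v}\exp\Bigl(\frac v2-\frac{\gamma v^2}{4N}\Bigr)\|r_0\|.
\]
\end{lemma}

\begin{proof}
Let $k\le j<N$. Since $y_{j+1}-y_k=\Psi_j(y_j)-\Psi_j(y_k)-\Gamma_jr_k$, estimate \eqref{eq:nonexp} gives
\[
\|y_{j+1}-y_k\|_{\Gamma_j^{-1}}\le\|y_j-y_k\|_{\Gamma_j^{-1}}+\sqrt b\,\|r_k\|.
\]
We iterate this using \eqref{eq:drift}, and bound the first $k$ steps by their lengths. For every $k<N$ this yields
\begin{equation}\label{eq:split}
\|y_N-y_0\|\le b\sum_{j<k}\|r_j\|+b\sum_{j=k}^{N-1}e^{(v-v_j)/2}\|r_k\|.
\end{equation}

Let $\mathcal E:=\exp(v/2-\gamma v^2/(4N))$. Given $s\in[v/2,v]$, let $k$ be the first index with $v_k\ge s$. Then $v_k\le s+\log\chi$ and $e^{h(s)}\le\mathcal Ee^{(s-v)/2}\le\mathcal E$. For $j<k$ we have $h(v_j)\le h(s)-(s-v_j)/4$, so Lemma~\ref{lem:growth} gives
\[
\|r_j\|\le\sqrt\chi\,\mathcal E\,e^{-(s-v_j)/4}\|r_0\|.
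\]
For $j\ge k$, the bound $h(v_k)\le h(s)+\frac12\log\chi$ gives
\[
e^{(v-v_j)/2}\|r_k\|\le\chi\,\mathcal E\,e^{-(v_j-s)/2}\|r_0\|.
\]
Substituting into \eqref{eq:split},
\[
\|y_N-y_0\|\le b\chi\,\mathcal E\,\|r_0\|\sum_{j<N}e^{-|v_j-s|/4}.
\]
The last sum is at most $N$. If $v>0$, its mean over $s\in[v/2,v]$ is at most $8N/(v/2)$. So for some $s$ it is at most $N\min\{1,16/v\}\le17N/(1+v)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:D}

\begin{proof}
Let $\{\bar y_k\}$ be a default run with $d(\bar y_T)>d(\bar y_0)/2$. By Lemma~\ref{lem:step}, $\|F(\bar y_k)\|$ is nonincreasing and
\[
d(\bar y_{k+1})^2\le d(\bar y_k)^2-\alpha(2-b)\|F(\bar y_k)\|^2.
\]
Put $m:=\lfloor T/3\rfloor$. Since $d(\bar y_{3m})>d(\bar y_m)/2$, there is $j\in\{m,2m\}$ with $d(\bar y_{j+m})\ge d(\bar y_j)/\sqrt2$. We take $y_0:=\bar y_j$, so that $d(y_0)>0$. Summing the last display gives $m\alpha(2-b)\|r_0\|^2\le d(\bar y_0)^2\le4d(y_0)^2$, that is,
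\begin{equation}\label{eq:smallres}
\|r_0\|\lesssim d(y_0)/\sqrt T.
\end{equation}

\emph{Part 1.} Halving the distance requires $\|y_N-y_0\|\ge d(y_0)/2$. By Lemma~\ref{lem:disp} and \eqref{eq:smallres}, for a constant $C_1\ge1$,
\begin{equation}\label{eq:key}
\sqrt T\le C_1\frac N{1+v}\exp\Bigl(\frac v2-\frac{\gamma v^2}{4N}\Bigr),
\end{equation}
where $v\le\min\{V,N\log\chi\}$. For $V\le V_T$ the claim follows from $e^{v/2}/(1+v)\le2e^{V/2}/(1+V)$.

Let $V>V_T$. From $\sqrt T\le C_1N\chi^{N/2}$ we get $N\gtrsim L$. It remains to show that $N\gtrsim L^2/(1+V-V_T)$, and for this we may assume $N<L^2$. Then \eqref{eq:key} gives $e^{v/2}\ge\sqrt T/(C_1L^2)$, so $v\ge L/2$ if $T_0$ is large. Thus $N/(1+v)\le2L$, and taking logarithms in \eqref{eq:key} yields
\[
\frac{\gamma L^2}{8N}\le V-V_T+2\log(2C_1).
\]
This is the required bound.

\emph{Part 2.} Let $\Gamma_k=\alpha_kI$. We compare the run with the default run on a common time axis, as in the Kobayashi-type estimates of \cite{vigeral}. Let $y(t)$ interpolate the points $y_k$ linearly at the times $\sum_{i<k}\alpha_i$, and let $y'(t)$ interpolate the points $\bar y_{j+l}$ at the times $\alpha l$. By \eqref{eq:resmono}, the residuals of both runs have norm at most $\|r_0\|$. So each curve stays within $2\|r_0\|$ of its latest node, and its velocity is the value of $-F$ at that node. If $\Delta$ is the difference of these two values of $F$, then \eqref{eq:fne} gives, for almost every $t$,
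\[
\tfrac12\tfrac{d}{dt}\|y-y'\|^2\le4\|r_0\|\|\Delta\|-\|\Delta\|^2\le4\|r_0\|^2.
\]
If $2N>\alpha m$, there is nothing to prove. Otherwise $y_N$ is reached at a time $t\le2N\le\alpha m$. It therefore lies within $(4\sqrt N+2)\|r_0\|$ of some $\bar y_{j+l}$ with $l\le m$, and
\[
d(y_0)/2\ge d(y_N)\ge d(y_0)/\sqrt2-6\sqrt N\,\|r_0\|.
\]
With \eqref{eq:smallres}, this gives $N\gtrsim T$.
\end{proof}

\section{Optimal over-relaxation for quadratic programs}\label{sec:policy}

Lemma~\ref{lem:disp} indicates what a fast policy must do: it must first make the residual much larger. Our policy excites a fast mode, amplifies it, and then uses its large residual to remove the error in the slow mode. The amplification is classical parametric resonance \cite{arnold}, in the form of an oscillator switched at the coordinate axes \cite{liberzon}.

\subsection{A program with two modes}

Problem \eqref{eq:qp} has a unique saddle point and solvable subproblems. The starting condition of Assumption~\ref{ass:problem} means $z=(\bar u,0)$ and $\lambda=(0,\bar\nu)$, so the state $y=(\bar u,\bar\nu)$ is an arbitrary primal-dual pair. With $\nu:=\bar\nu+Ku-p$, the optimality condition of \eqref{eq:x} is
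\[
(I+G)\begin{bmatrix}u\\ \nu\end{bmatrix}=y-\begin{bmatrix}q\\ p\end{bmatrix},\qquad
G:=\begin{bmatrix}P&K^\top\\-K&0\end{bmatrix},
\]
and $F(y)=z-x=y-(u,\nu)$. The solution is $y^\star=-G^{-1}(q,p)$. For $e_k:=y_k-y^\star$ and $M:=G(I+G)^{-1}$ we obtain
\begin{equation}\label{eq:linear}
e_{k+1}=(I-\Gamma_kM)e_k,\quad r_k=Me_k,\quad d(y_k)=\|e_k\|.
\end{equation}
The matrix $M$ is invertible and depends only on $(P,K)$, so a policy may be described in terms of $e_k$. We write
\[
J:=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad E:=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad M(s):=\frac{sJ+s^2I}{1+s^2},
\]
so that $M(s)=sJ(I+sJ)^{-1}$. For $t\in\mathbb R$ and $\eta\in\mathbb R^2$,
\begin{equation}\label{eq:scalar}
\|(I-tM(s))\eta\|^2=\Bigl(1-\frac{t(2-t)s^2}{1+s^2}\Bigr)\|\eta\|^2\ge\frac{\|\eta\|^2}{1+s^2}.
\end{equation}

Now let $n=2$, $\epsilon:=T^{-1/2}$ and $\omega,\zeta\in(0,1]$, and take
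\begin{equation}\label{eq:instance}
K=\omega H_++\epsilon H_-,\qquad P=\omega\zeta H_+,
\end{equation}
where $H_\pm$ is the orthogonal projector onto the line through $(1,\pm1)$. Let $e^{[i]}\in\mathbb R^2$ consist of the errors in $u_i$ and $\nu_i$. We use the orthogonal coordinates
\[
\xi:=(e^{[1]}+e^{[2]})/\sqrt2,\qquad\eta:=(e^{[1]}-e^{[2]})/\sqrt2 .
\]
The matrix $G$ acts on $\xi$ as $G_{\rm f}:=\omega(J+\zeta E)$ and on $\eta$ as $\epsilon J$. Any $\Gamma$ acts on $e^{[1]}$ as $S+D$ and on $e^{[2]}$ as $S-D$, with $S$ and $D$ diagonal. With $\Mf:=G_{\rm f}(I+G_{\rm f})^{-1}$ and $\Ms:=M(\epsilon)$, one iteration is
\begin{equation}\label{eq:modes}
\begin{aligned}
\xi^+&=\xi-S\Mf\xi-D\Ms\eta,\\
\eta^+&=\eta-S\Ms\eta-D\Mf\xi.
\end{aligned}
\end{equation}
By \eqref{eq:scalar}, every scalar sequence gives $\|\eta_k\|\ge(1+1/T)^{-k/2}\|\eta_0\|$. Taking $\xi_0=0$ and using $e^{-1/2}>1/2$ shows that the problem is $T$-hard.

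\subsection{Constant relaxation}

A constant $D\neq0$ couples the two modes, so the damping of $\xi$ also acts on $\eta$.

\begin{lemma}\label{lem:static}
Let $\omega=\epsilon$, $\zeta=1$, $S=\alpha I$ and $D=\delta I$. There is a constant $c_1>0$ such that, for large $T$, $\|e_k\|\lesssim e^{-c_1k/\sqrt T}\|e_0\|$.
\end{lemma}

\begin{proof}
Here $G=\epsilon G_0$ with $G_0$ independent of $T$. Let $\Gamma G_0e=\mu e$ with $0\ne e=(\xi,\eta)\in\mathbb C^4$. Then
\[
(\operatorname{Re}\mu)\,e^*\Gamma^{-1}e=\operatorname{Re}(e^*G_0e)=\|E\xi\|^2.
\]
Suppose $\operatorname{Re}\mu\le0$. Then $E\xi=0$, and hence $(\alpha\pm\delta)J(\xi\pm\eta)=\mu(\xi\pm\eta)$. Since $|\mu|$ cannot equal both $\alpha+\delta$ and $\alpha-\delta$, exactly one of $\xi\pm\eta$ is zero. The other equals $2\xi$ and is an eigenvector of $J$. Eigenvectors of $J$ have no zero entry, which contradicts $E\xi=0$.

Thus $-\Gamma G_0$ is Hurwitz, and some $X\succ0$ independent of $T$ satisfies $X\Gamma G_0+(\Gamma G_0)^\top X=I$. Since $M=\epsilon G_0+O(\epsilon^2)$, we get $\|e^+\|_X^2\le\|e\|_X^2-(\epsilon-O(\epsilon^2))\|e\|^2$.
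\end{proof}

\subsection{A resonant policy}

\begin{lemma}\label{lem:policy}
There are constants $\zeta_0,c_2\in(0,1)$ and $C_2\ge1$ with the following property. Suppose that in \eqref{eq:instance}
\[
\Lambda:=\log(\omega^2T)>0,\qquad\zeta=\omega+1/\Lambda\le\zeta_0 .
\]
Then there is a policy that, from every start, has variation at most $\Lambda+C_2(1+\omega\Lambda)$, equals $\alpha I$ after $O(\Lambda/\omega)$ iterations, and gives $\|e_k\|\lesssim e^{-c_2k\omega/\Lambda}\|e_0\|$.
\end{lemma}

\begin{proof}
We take $\zeta_0\le1/200$ sufficiently small; the implied constants below do not depend on it. We have $\epsilon=\omega e^{-\Lambda/2}\le\omega/\Lambda\le\omega\zeta$. Also $\|G_{\rm f}\|\le2\omega$, $\|(I+G_{\rm f})^{-1}\|\le1$ and $\Mf=G_{\rm f}-G_{\rm f}^2(I+G_{\rm f})^{-1}$. Therefore
\begin{equation}\label{eq:Mf}
\|M\|\le2\omega,\qquad\|\Mf-\omega J\|\le5\omega\zeta .
\end{equation}
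Put $m:=\lfloor1/(100\omega)\rfloor\ge1/(200\omega)$. Any product $Y$ of at most $m$ admissible matrices $I-\Gamma M$ satisfies
\begin{equation}\label{eq:short}
\|Y-I\|\le(1+4\omega)^m-1\le1/20 .
\end{equation}
The policy has four phases. If $\eta=0$ initially, it goes directly to the last one. Within each phase we count iterations from zero, and superscripts denote entries of vectors.

\emph{Phase 1: excitation.} The aim is to reach
\begin{equation}\label{eq:seed}
\|\xi\|\ge\tfrac18\delta m\epsilon\|\eta\|\gtrsim e^{-\Lambda/2}\|\eta\|.
\end{equation}
If the first inequality already holds, the phase is skipped. Otherwise $\|e_0\|\le2\|\eta_0\|$, and we apply $S=\alpha I$, $D=\delta I$ for $m$ iterations. By \eqref{eq:short}, $\|\eta_j-\eta_0\|\le\|\eta_0\|/10$ for $j\le m$. With $X:=I-\alpha\Mf$,
\[
\xi_m=X^m\xi_0-\delta\sum_{j<m}X^{m-1-j}\Ms\eta_j .
\]
By \eqref{eq:short} again, each term of the sum is within $\epsilon\|\eta_0\|/6$ of $\Ms\eta_0$, whose norm is at least $2\epsilon\|\eta_0\|/3$. Moreover $\|X^m\xi_0\|\le\delta m\epsilon\|\eta_0\|/4$. So $\|\xi_m\|\ge\delta m\epsilon\|\eta_0\|/4$, which gives \eqref{eq:seed}, and $\eta_m\ne0$.

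\emph{Phase 2: amplification.} Take $D=0$. Take $S=S_1:=\diag(a,b)$ if the polar angle of $\xi$ lies in $[0,\pi/2)$ modulo $\pi$, and $S=S_2:=\diag(b,a)$ otherwise. Both $\xi$ and $\eta$ stay nonzero. The phase ends as soon as
\begin{equation}\label{eq:stop}
\|\xi\|\ge\frac{1000}{\delta}\|\eta\|\quad\text{and}\quad\min_i|\xi^i|\ge\frac{\|\xi\|}2 .
\end{equation}

For $S=\diag(s_1,s_2)$, \eqref{eq:modes} and \eqref{eq:Mf} give $\|\xi^+-\xi\|\le4\omega\|\xi\|$ and
\[
\det[\xi,\xi^+]=\omega\bigl(s_2|\xi^1|^2+s_1|\xi^2|^2\bigr)+O(\omega\zeta)\|\xi\|^2 .
\]
So each iteration advances the angle of $\xi$ by an amount between two positive multiples of $\omega$. It follows that $S$ switches at least every $O(1/\omega)$ iterations, and that the second condition in \eqref{eq:stop} holds at least once between consecutive switches.

Consider $\mathcal Q:=\|\xi\|^2_{S^{-1}}/\|\eta\|^2$. While $S$ is fixed, the identity $\xi^\top J\xi=0$ and \eqref{eq:Mf} give
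\[
\|\xi^+\|^2_{S^{-1}}\ge\|\xi\|_{S^{-1}}^2-2\xi^\top\Mf\xi\ge(1-20\omega\zeta)\|\xi\|^2_{S^{-1}},
\]
and $\|\eta^+\|\le(1+2\omega\zeta)\|\eta\|$. Hence $\mathcal Q$ shrinks by at most a factor $e^{O(\zeta)}$ during each stretch with constant $S$. At a switch from $S_1$ to $S_2$, the vector $\xi$ has just reached or crossed the second axis, so $|\xi^1|=O(\omega)\|\xi\|$. The numerator of $\mathcal Q$ is then multiplied by
\[
\frac{|\xi^1|^2/b+|\xi^2|^2/a}{|\xi^1|^2/a+|\xi^2|^2/b}=\chi\,(1-O(\omega^2)).
\]
The opposite switch is symmetric. By \eqref{eq:seed}, from the $i$th switch to the next,
\[
\log\mathcal Q\ge i\,(\log\chi-O(\zeta))-\Lambda-O(1).
\]
The phase therefore ends after at most $(\Lambda+O(1))/(\log\chi-O(\zeta))$ switches and $O(\Lambda/\omega)$ iterations. Each switch has variation $\log\chi$, so the variation of the phase is at most
\[
(1+O(\zeta))\Lambda+O(1)=\Lambda+O(1+\omega\Lambda).
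\]

The error grows by only a bounded factor in this phase. Indeed, $\|\eta\|$ grows by at most $(1+2\epsilon)^{O(\Lambda/\omega)}=O(1)$. Whenever the second condition in \eqref{eq:stop} holds before the end, the first one fails, so $\|e\|\lesssim\|\eta\|$. Every iterate comes at most $O(1/\omega)$ steps after such a time or after the start of the phase, and each step multiplies $\|e\|$ by at most $1+4\omega$.

\emph{Phase 3: cancellation.} For $j=0,\dots,m-1$, take $S=\alpha I$ and
\[
D_j:=\diag\Bigl(\frac{\sigma_j^i}{(\Mf\xi_j)^i}\Bigr)_{i=1,2},\qquad\sigma_j:=\frac{\eta_0}m-\alpha\Ms\eta_j .
\]
By \eqref{eq:modes}, this gives $\eta_{j+1}=\eta_j-\eta_0/m$, and so $\eta_m=0$.

We check by induction that these steps are defined and admissible. If the first $j$ are, then \eqref{eq:short} and \eqref{eq:stop} give $\|\xi_j-\xi_0\|\le\|\xi_0\|/10$, so both entries of $\xi_j$ have modulus at least $0.4\|\xi_0\|$. By \eqref{eq:Mf},
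\begin{equation}\label{eq:denom}
|(\Mf\xi_j)^i|\ge(0.4-5.5\zeta)\,\omega\|\xi_0\|\ge\omega\|\xi_0\|/4 .
\end{equation}
Also $\|\sigma_j\|\le(1/m+2\epsilon)\|\eta_0\|\le202\,\omega\|\eta_0\|$. By \eqref{eq:stop}, $\|D_j\|\le\delta$, as required.

In one step, $\sigma_j$ and $\Mf\xi_j$ each change by $O(\omega^2)\|\xi_0\|$. With \eqref{eq:denom}, this gives $\|D_{j+1}-D_j\|=O(\omega)$. The variation of the phase is thus $O(m\omega)=O(1)$.

\emph{Phase 4: freezing.} Take $\Gamma=\alpha I$ forever. Then $\eta$ stays zero and $\xi^+=(I-\alpha\Mf)\xi$. The matrix $G_{\rm f}$ has an eigenbasis of bounded condition number, and its eigenvalues $\tau$ satisfy $|\tau|=\omega$ and $\operatorname{Re}\tau=\omega\zeta/2$. The eigenvalues of $I-\alpha\Mf$ therefore have squared modulus
\[
1-\frac{2\alpha\operatorname{Re}\tau+\alpha(2-\alpha)|\tau|^2}{|1+\tau|^2}\le1-\frac{\alpha\omega\zeta}4\le1-\frac{\alpha\omega}{4\Lambda}.
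\]

Phases 1--3 last $O(\Lambda/\omega)$ iterations and increase $\|e\|$ by a bounded factor, so the error bound follows. The transitions between phases add at most $3\log\chi$ to the variation.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
We use \eqref{eq:instance}, which is $T$-hard. Let $V_0:=2C_2+2/\zeta_0$, and take $T_0$ so large that $V_T\ge V_0$.

If $V<V_0$, then $\Phi(T,V)\gtrsim\sqrt T$, and Lemma~\ref{lem:static} gives the claim with zero variation.

If $V_0\le V\le V_T$, choose $\omega$ so that $\Lambda=V-2C_2$. Then $\omega=e^{\Lambda/2}/\sqrt T\le1/L$ and $2/\zeta_0\le\Lambda\le L$. So Lemma~\ref{lem:policy} applies, with variation at most $\Lambda+2C_2=V$ and
\[
\Lambda/\omega\le e^{C_2}Ve^{-V/2}\sqrt T\lesssim\Phi(T,V).
\]

If $V':=V-V_T>0$, take $\omega:=\min\{\zeta_0/2,\ \kappa(1+V')/L\}$ with $\kappa:=e^{-C_2-2}$. For large $T_0$ we again have $2/\zeta_0\le\Lambda\le L$. So Lemma~\ref{lem:policy} applies, and $\Lambda/\omega\le L/\omega\lesssim\Phi(T,V)$. For finite $V$ it remains to check the budget. Since $\Lambda=V_T+2\log(\omega L)$, the variation is at most
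\[
V_T+2\log\kappa+2\log(1+V')+C_2+C_2\kappa(1+V').
\]
Using $2\log(1+V')\le2+V'/2$ and $C_2\kappa\le1/2$, this is at most $V+2\log\kappa+C_2+5/2\le V$.
\end{proof}

\begin{remark}
If Phase~2 is never ended, then $\|\xi_k\|\to\infty$, and $r_k=z_k-x_{k+1}$ is unbounded. The primal and dual residuals cannot then both vanish. So, for any range with $a<b$, the condition on the changes of $\Gamma_k$ cannot simply be deleted from \cite[Theorem~1]{lin}. The instability that the condition excludes is also the source of the exponential speed-up.
\end{remark}

\section{Random instances}\label{sec:random}

The matrices in \eqref{eq:instance} were designed for the purpose. We now show that exponential speed-ups also occur for typical matrices of large dimension.

\begin{theorem}\label{thm:random}
Under Assumption~\ref{ass:range}, let $P=0$ in \eqref{eq:qp}, and let $K$ have independent $\mathcal N(0,1/n)$ entries. With probability tending to one as $n\to\infty$:
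\begin{enumerate}
\item the problem is $\lfloor n^2/\log^2n\rfloor$-hard for all $(q,p)$;
\item there is a policy that equals $\alpha I$ after $C_0\log n$ iterations and gives $d(y_k)\le n^{C_0}e^{-c_0k}d(y_0)$ for all $(q,p)$, $y_0$ and $k$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:lower}, the halving time $O(\log n)$ is of optimal order, while scalar policies need $\Omega(n^2/\log^2n)$ iterations in the worst case.

We may write $K=U\diag(s_1,\dots,s_n)W^\top$, where $U$ and $W$ are Haar orthogonal matrices, independent of each other and of the singular values. The proof uses three known facts.
\begin{itemize}
\item The empirical distribution of the $s_l$ converges in probability to the quarter-circle law on $[0,2]$ \cite{marchenko}.
\item The variable $n\min_ls_l$ converges in distribution to a law with a density on $(0,\infty)$ \cite{edelman}.
\item A nonzero polynomial $\psi$ of degree at most four in independent standard Gaussians satisfies $\mathbb P(|\psi|\le t\|\psi\|_{L^2})\le Ct^{1/4}$ for all $t>0$, with an absolute constant $C$ \cite[Theorem~8]{carbery}.
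\end{itemize}

\begin{proof}
In the basis $\diag(W,U)$, the matrix $M$ splits into the $2\times2$ blocks $M(s_l)$. A relaxation matrix $S\otimes I_n$, with one value for all primal rows and one for all dual rows, preserves this splitting. With probability tending to one,
\begin{equation}\label{eq:smin}
n^{-2}\le\min_ls_l\le(\log n)/n .
\end{equation}
Part~1 then follows from \eqref{eq:scalar}.

\emph{Step 1: an unstable cycle.} Apply $S_1\otimes I_n$ for $\ell$ iterations, $S_2\otimes I_n$ for $2\ell$, and $S_1\otimes I_n$ for $\ell$. Let $\Pi$ be the transition matrix of this cycle. On a block with singular value $s$ it acts as
\[
\Pi(s)=(I-S_1M(s))^\ell(I-S_2M(s))^{2\ell}(I-S_1M(s))^\ell .
\]
The matrices $Q_i:=-S_iJ/\sqrt{ab}$ satisfy $Q_i^2=-I$ and $Q_2Q_1=-\diag(\chi,1/\chi)$. At $s=\pi/(4\ell\sqrt{ab})$, as $\ell\to\infty$, we have $(I-S_iM(s))^\ell\to X_i:=(I+Q_i)/\sqrt2$. Since $X_i^2=Q_i$,
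\[
\Pi(s)\to-X_1\diag(\chi,1/\chi)X_1^{-1},\qquad M(s)/s\to J.
\]
The spectral projector of the limit for the eigenvalue $-\chi$ is $X_1EX_1^{-1}$. The product $JX_1EX_1^{-1}$ has no zero entry, because $X_1$ and $X_1^{-1}=(I-Q_1)/\sqrt2$ have none.

Fix a large $\ell$. By continuity, there are $\mu>1$ and a compact interval $\mathcal I\subset(0,1)$ of positive length with the following property. For $s\in\mathcal I$, one eigenvalue of $\Pi(s)$ has modulus at least $\mu$, the other has modulus at most $1$, and all entries of $M(s)$ times the dominant spectral projector are bounded away from zero. Put
\[
N:=\lceil40\log n/\log\mu\rceil .
\]
For large $n$ and $s\in\mathcal I$, every entry of $M(s)\Pi(s)^N$ then has modulus $\gtrsim\mu^N$. Since $\Pi(0)=I$, there is also a constant $\bar s>0$ such that $\|\Pi(s)\|\le\sqrt\mu$ for $s\le\bar s$. We call a block \emph{slow} if $s_l\le\bar s$.

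\emph{Step 2: all entries of $Z:=M\Pi^N$ are large.} With probability tending to one, after relabelling, $s_1\in\mathcal I$ and $s_2\le\bar s$. Condition on such singular values. Each of the four $n\times n$ blocks of $Z$ has the form $O_1\Delta O_2^\top$, with $O_1,O_2\in\{U,W\}$ and $\Delta=\diag(\phi_l)$. Here $\phi_l$ is a fixed entry of $M(s_l)\Pi(s_l)^N$. Since $|\phi_2|\le\mu^{N/2}$, both $|\phi_1|$ and $|\phi_1-\phi_2|$ are $\gtrsim\mu^N$.

Let $\mathsf g,\mathsf h$ be independent standard Gaussian vectors in $\mathbb R^n$, and put $\mathsf h':=\|\mathsf g\|^2\mathsf h-(\mathsf g^\top\mathsf h)\mathsf g$. Every entry of $Z$ is distributed as one of
\[
\frac{\mathsf g^\top\Delta\mathsf h}{\|\mathsf g\|\|\mathsf h\|},\qquad
\frac{\mathsf g^\top\Delta\mathsf g}{\|\mathsf g\|^2},\qquad
\frac{\mathsf g^\top\Delta\mathsf h'}{\|\mathsf g\|\|\mathsf h'\|}.
\]
The numerators are homogeneous polynomials of degree at most four. They contain the terms $\phi_1\mathsf g_1\mathsf h_1$, $\phi_1\mathsf g_1^2$ and $(\phi_1-\phi_2)\mathsf g_1\mathsf h_1\mathsf g_2^2$, respectively. By the Hermite expansion, the $L^2$ norm of a polynomial is at least the modulus of any top-degree coefficient, so these norms are $\gtrsim\mu^N$. The denominators are at most $16n^2$, except with exponentially small probability. We apply the third fact with $t=n^{-12}$ and take a union bound over the $4n^2$ entries. With probability $1-O(1/n)$,
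\begin{equation}\label{eq:Z}
\min_{i,j}|Z_{ij}|\gtrsim n^{-14}\mu^N .
\end{equation}

\emph{Step 3: the policy.} Assume \eqref{eq:smin} and \eqref{eq:Z}, and let $e_0\ne0$. By \eqref{eq:smin}, some entry of $r_0=Me_0$ satisfies $|r_0^j|\gtrsim n^{-3}\|e_0\|$. Let $\Gamma_0$ be $\alpha I$ with its $j$th diagonal entry changed to $\alpha+t$, and follow this step by $N$ cycles. The error is then $\hat e=\Pi^Ne_1$, and the residual is $\hat r=Ze_1$.

Each of the $2n$ entries $\hat r^i$ is an affine function of $t$ with slope $-r_0^jZ_{ij}$. Choose $t\in[-\delta,\delta]$ at distance at least $\delta/(4n)$ from all of their zeros. This is possible because the excluded set has length at most $\delta$. Then
\[
\min_i|\hat r^i|\gtrsim n^{-18}\mu^N\|e_0\|.
\]
Let $\sigma$ be the orthogonal projection of $\hat e-\alpha\hat r$ onto the slow blocks. By Step~1 and \eqref{eq:scalar}, $\|\sigma\|\le\mu^{N/2}\|e_1\|\le3\mu^{N/2}\|e_0\|$. Since $\mu^{N/2}\ge n^{20}$, the matrix
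\[
\Gamma=\alpha I+\diag(\sigma^i/\hat r^i)
\]
is admissible for large $n$. One iteration with this matrix gives the error $\hat e-\alpha\hat r-\sigma$, which has no slow component.

So far we have used $4\ell N+2=O(\log n)$ iterations, and each has multiplied $\|e\|$ by at most $3$. From now on we use $\alpha I$. By \eqref{eq:scalar}, all blocks with $s_l>\bar s$ contract by a fixed factor at each iteration. This proves Part~2.
\end{proof}

\begin{remark}
Replace $Ku=p$ in \eqref{eq:qp} by $Ku\le p$, and suppose that all optimal multipliers are positive. The map $F$ is then unchanged near $y^\star$. Our policies enlarge the error by at most a factor $C_0$ or $n^{C_0}$, so Theorems~\ref{thm:upper} and \ref{thm:random} continue to hold for starts close enough to $y^\star$. In particular, Theorem~\ref{thm:random} describes the final phase of ADMM on these linear programs.
\end{remark}

\section{Conclusion}

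For ADMM with a fixed penalty, the total variation that certifies convergence of a relaxation policy also determines the largest acceleration that the policy can deliver. In terms of worst-case halving times, scalar policies gain at most a constant factor. Per-constraint policies with bounded variation gain at most a square root, and variation of order $\log T$ can reduce $T$ iterations to $O(\log T)$. The function $\Phi$ gives the exact order between these extremes. Gains beyond the square root require the residual to grow first, which a loss that rewards only immediate progress would discourage. It remains open whether training can find such behaviour from a few features per constraint, and what the trade-off is when the penalty varies as well.

\begin{thebibliography}{99}
\bibitem{boyd} S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, ``Distributed optimization and statistical learning via the alternating direction method of multipliers,'' \emph{Found. Trends Mach. Learn.}, vol. 3, 2011.
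\bibitem{osqp} B. Stellato, G. Banjac, P. Goulart, A. Bemporad, and S. Boyd, ``OSQP: An operator splitting solver for quadratic programs,'' \emph{Math. Program. Comput.}, vol. 12, 2020.
\bibitem{lin} J. Lin, P. J. Goulart, and L. Furieri, ``Learning over-relaxation policies for ADMM with convergence guarantees,'' arXiv:2604.26932, 2026.
\bibitem{nishihara} R. Nishihara, L. Lessard, B. Recht, A. Packard, and M. I. Jordan, ``A general analysis of the convergence of ADMM,'' in \emph{Proc. ICML}, 2015.
\bibitem{giselsson} P. Giselsson and S. Boyd, ``Linear convergence and metric selection for Douglas--Rachford splitting and ADMM,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
\bibitem{park} J. Park and E. K. Ryu, ``Exact optimal accelerated complexity for fixed-point iterations,'' in \emph{Proc. ICML}, 2022.
\bibitem{applegate} D. Applegate, O. Hinder, H. Lu, and M. Lubin, ``Faster first-order primal-dual methods for linear programming using restarts and sharpness,'' \emph{Math. Program.}, vol. 201, 2023.
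\bibitem{zaupa} A. Zaupa and M. Johansson, ``Accelerating convergence of ADMM for quadratic programming through per-constraint penalty adaptation,'' arXiv:2612.18827, 2026.
\bibitem{zhang} W. Zhang, W. Gao, and M. Udell, ``Operator splitting methods with online scaling,'' arXiv:2609.10732, 2026.
\bibitem{simoes} M. Sim\~oes, J. Bioucas-Dias, and L. B. Almeida, ``An extension of averaged-operator-based algorithms,'' arXiv:1806.04561, 2018.
\bibitem{combettes} P. L. Combettes and B. C. V\~u, ``Variable metric quasi-Fej\'er monotonicity,'' \emph{Nonlinear Anal.}, vol. 78, 2013.
\bibitem{eckstein} J. Eckstein and D. P. Bertsekas, ``On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators,'' \emph{Math. Program.}, vol. 55, 1992.
\bibitem{he} B. He and X. Yuan, ``On non-ergodic convergence rate of Douglas--Rachford alternating direction method of multipliers,'' \emph{Numer. Math.}, vol. 130, 2015.
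\bibitem{vigeral} G. Vigeral, ``Evolution equations in discrete and continuous time for nonexpansive operators in Banach spaces,'' \emph{ESAIM Control Optim. Calc. Var.}, vol. 16, 2010.
\bibitem{arnold} V. I. Arnold, \emph{Mathematical Methods of Classical Mechanics}, 2nd ed. Springer, 1989.
\bibitem{liberzon} D. Liberzon, \emph{Switching in Systems and Control}. Birkh\"auser, 2003.
\bibitem{marchenko} V. A. Marchenko and L. A. Pastur, ``Distribution of eigenvalues for some sets of random matrices,'' \emph{Math. USSR-Sb.}, vol. 1, 1967.
\bibitem{edelman} A. Edelman, ``Eigenvalues and condition numbers of random matrices,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 9, 1988.
\bibitem{carbery} A. Carbery and J. Wright, ``Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$,'' \emph{Math. Res. Lett.}, vol. 8, 2001.
\end{thebibliography}

\end{document}
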